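\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\sat}{sat}
\newcommand\myparagraph[1]{\medskip\noindent\textbf{#1}}

\title{Primitive Recursion by Translations\\
{\large A Short Proof of the Dynamical Characterizations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much machinery does a real dynamical system need in order to compute
the primitive recursive functions? Bournez characterized these functions
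by recurrent ReLU networks, recurrent networks on a cube,
threshold-affine maps, polynomial ODEs, and polynomial maps with a
step-size parameter. We give a short proof. A counter machine moves by
translations, and a translation does not amplify errors. A flow can
therefore follow the machine forever, with no rounding or error
correction, provided that its errors have a small sum. Two explicit
equations achieve this. The networks simulate the same machine exactly.

One clause needs a correction. For networks on a cube, the original
statement allows any ``admissible'' activation, and we show that both
implications fail in that generality. We prove this clause unchanged for
saturated-linear ramps, and in a corrected form for all admissible
activations. All other clauses are proved as stated.
\end{abstract}

\section{Introduction}

A machine can leave one register untouched while it works on another. An
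analytic flow cannot, because a coordinate that rests for a while rests
forever. When a polynomial ordinary differential equation (ODE) imitates
a machine register by register, each step thus leaves an error behind.
Much of the work in the known simulations goes into correcting these
errors.

Such a simulation is at the center of a recent theorem of
Bournez~\cite{B26}, which describes the primitive recursive functions
through five kinds of real dynamical systems. We prove that theorem
without correcting any error.

\myparagraph{Primitive recursion as a walk on the lattice.}
Write the configuration of a counter machine as an integer vector, with
flags to mark the current instruction. A step then has the form
$y\mapsto y+g(y)$, where $g$ is bounded and is constant near each lattice
point. An error in $y$ passes through this step unchanged, so the errors
of successive steps merely add up. We iterate the step with the system
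\begin{equation}\label{eq:ode}
u'=\exp(-\Lambda t^2\sin t)\,\bigl(v+G(t,v)-u\bigr),
\qquad
v'=\exp(\Lambda t^2\sin t)\,(u-v),
\end{equation}
where $G$ is $g$ with its thresholds smoothed. The total error over all
time is at most a constant times
$\int_0^\infty\exp(-\Lambda t^2|\sin t|)\,dt$. One large integer
$\Lambda$ makes this small for all inputs at once.

\myparagraph{Main results.}
Call an activation $\rho:[0,1]\to[0,1]$ a \emph{ramp} if, for some
rationals $0<a<b<1$, it is $0$ on $[0,a]$, affine on $[a,b]$, and $1$ on
$[b,1]$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Under primitive recursive resource bounds, each of these models computes
exactly the primitive recursive functions $\N^d\to\N^e$: recurrent ReLU
networks, recurrent ramp networks on a cube, threshold-affine maps,
polynomial ODEs, and polynomial maps with a step-size parameter.
\end{theorem}

This is \cite[Theorem~19]{B26}, with the same definitions, except that
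there the activation on the cube may be any \emph{admissible} function.
We do not prove that generality, because it is false. One admissible
activation computes a function that is not primitive recursive, and a
logistic one fails on a primitive recursive function $\N\to\N^2$.
Theorem~\ref{thm:rho} gives both examples, together with an equivalence
that does hold for every admissible activation.

\myparagraph{What becomes simpler.}
In the normal form of~\cite{B26}, gates multiply affine functions of the
state. Its passage to ODEs uses a clock with hold phases and dynamic
comparators, both taken from earlier work, then a contraction estimate
and a shadowing lemma. Its passage to the cube tracks relative errors
through basins.

Here gates multiply only constant vectors. The ReLU network can be read
off the formula, and the network on the cube is exact. The ODE needs no
contraction, no exact hold phase, and no comparator that must converge.
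Its whole error analysis is Lemma~\ref{lem:track}. As in~\cite{B26}, the
starting point is the classical description of primitive recursion by
LOOP programs.

One step is added. The converse for ODEs in~\cite{B26} assumes an output
error below $\frac14$, while the definition only guarantees $\frac12$.
Lemma~\ref{lem:margin} covers the difference, and a reader content with
$\frac14$ may skip it.

\myparagraph{Related work.}
We draw on three lines of work. From \emph{recursion theory} we take
counter machines~\cite{Min67} and LOOP programs~\cite{MR67}. From
\emph{neural computation} we take the dyadic coding of counters and the
use of a saturated-linear gate to multiply by a bit, both due to
Siegelmann and Sontag~\cite{SS91,SS95}. From the theory of
\emph{computation by ODEs} we take Branicky's two registers that chase
each other in turn~\cite{Bra95}. Gra\c{c}a, Campagnolo and
Buescu~\cite{GCB08} made that scheme analytic by means of
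error-correcting functions, and polynomial by adding variables; see
also~\cite{GZ21}. Linear chasing equations are used in~\cite{BGP13}.
Gozzi and Gra\c{c}a~\cite{GG23} characterized primitive recursion by
polynomial ODEs with encoded inputs.

The closest construction is in a later paper of Bournez~\cite{B26b},
which also lets errors accumulate. There they are kept small by an
external scale, chosen according to the time and space of the run. The
ODE model considered here has no such parameter, and the factor $t^2$
in~\eqref{eq:ode} takes its place. The plan of passing through a normal
form, the use of Euler's scheme, and the converses for the discrete
models follow~\cite{B26}. Lemma~\ref{lem:margin} uses the chain of ideals
of Novikov and Yakovenko~\cite{NY99}.

\section{Formal framework and main equivalence}

\myparagraph{Notation.}
Norms are sup norms. Affine and polynomial maps have rational
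coefficients, and activations act coordinatewise. We write $R^{[n]}$ for
the $n$th iterate of $R$, and $\pi_I$ for the projection onto a tuple $I$
of $e$ coordinates. We set
\[
\Relu(z)=\max(z,0),\qquad \sat(z)=\min(1,\Relu(z)),\qquad
\sigma(z)=\frac1{1+\exp(-z)}.
\]
Rationals are coded by integers in the usual way, so that their
arithmetic and order are primitive recursive.

\subsection{The five models}

The following definitions are those of~\cite{B26}. In each, $f$ is a
function $\N^d\to\N^e$. The system and the tuple $I$ are fixed, the
resources $T,S,\tau,B,N$ are primitive recursive with values in $\N$, and
the requirement must hold for all $x\in\N^d$.

\begin{definition}[Recurrent ReLU computation]
The system is a map
$R=A_L\circ\Relu\circ\cdots\circ\Relu\circ A_0$ from $\R^m$ to itself,
with $L\ge0$ and all $A_\ell$ affine. We require
$\pi_I R^{[T(x)]}(x,0,\dots,0)=f(x)$.
\end{definition}

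\begin{definition}[Uniform threshold-affine normal form]
The requirement is the same, for a map
$R(y)=A_0(y)+\sum_j\Theta(q_j(y))A_j(y)$. The finitely many maps $A_j$
and forms $q_j$ are affine with integer coefficients. The function
$\Theta$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.
\end{definition}

\begin{definition}[Recurrent $\rho$-computation]
Let $\rho:[0,1]\to[0,1]$. A \emph{$\rho$-block} is a map
$A_L\circ\rho\circ\cdots\circ\rho\circ A_0$ with $L\ge0$, where each
$A_\ell$ is affine and sends the unit cube of its domain into that of its
codomain. The activation $\rho$ is \emph{admissible} if
\begin{itemize}
\item[(i)] it has a primitive recursive modulus of continuity, and for
rational $z$ one can approximate $\rho(z)$ within $2^{-s}$ primitive
recursively in $(z,s)$;
\item[(ii)] for some $\eta\in(0,\frac18)$, some $\rho$-block
$Z:[0,1]\to[0,1]$ is at most $\eta$ on $[0,\frac58]$ and at least
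$1-\eta$ on $[\frac78,1]$.
\end{itemize}
The system is a $\rho$-block $R:[0,1]^m\to[0,1]^m$. We require that the
$j$th entry of
\[
\pi_I R^{[T(x)]}(2^{-x_1},\dots,2^{-x_d},0,\dots,0)
\]
be within $2^{-S(x)}2^{-f_j(x)}$ of $2^{-f_j(x)}$ for each $j$, where
$S(x)\ge2$.
\end{definition}

\begin{definition}[Robust polynomial ODE representation]\label{def:ode}
The system is a polynomial vector field $F$. We require that the solution
of $Y'=F(Y)$ with $Y(0)=(x,0,\dots,0)$ exist and satisfy $\|Y\|\le B(x)$
on $[0,\tau(x)+1]$, and that $\|\pi_IY-f(x)\|<\frac12$ on the
\emph{window} $[\tau(x),\tau(x)+1]$.
\end{definition}

\begin{definition}[Step-size-controlled polynomial representation]
The system is a polynomial map $P$. For all $s\ge S(x)$ we require
$\|\pi_IP^{[N(x,s)]}(x,2^{-s},0,\dots,0)-f(x)\|<\frac12$.
\end{definition}

\subsection{Main theorem}

\begin{theorem}[Main equivalence]\label{thm:main}
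Let $\rho$ be a ramp. These properties of $f:\N^d\to\N^e$ are equivalent:
\begin{enumerate}
\item\label{i:pr} $f$ is primitive recursive;
\item\label{i:relu} $f$ has a recurrent ReLU computation;
\item\label{i:rho} $f$ has a recurrent $\rho$-computation;
\item\label{i:nf} $f$ has a uniform threshold-affine normal form;
\item\label{i:ode} $f$ has a robust polynomial ODE representation;
\item\label{i:step} $f$ has a step-size-controlled polynomial
representation.
\end{enumerate}
Moreover, the systems can be chosen, with $N(x,s)=2^s\tau(x)$ in
Item~\ref{i:step}, so that they stay correct when $T$ and $\tau$ are
replaced by any larger primitive recursive functions and $B,S$ are
adjusted accordingly.
\end{theorem}

\begin{remark}\label{rem:clock}
The last sentence of the theorem is not in~\cite{B26}. Without it, the
observation time could carry the answer: for $e=1$, take $y\mapsto y+1$
with $T=f$, or $y'=\frac14$ with $\tau=4f$. Our proof of
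Theorem~\ref{thm:main} uses time only as an upper bound.
\end{remark}

\begin{theorem}[Arbitrary activations]\label{thm:rho}\leavevmode
\begin{itemize}
\item[(a)] Let $\rho$ be any admissible activation. Then $f$ is primitive
recursive if and only if each component of $f$ has a recurrent
$\rho$-computation and a primitive recursive upper bound.
\item[(b)] For some admissible $\rho$, a function $\N\to\N$ that is not
primitive recursive has a recurrent $\rho$-computation.
\item[(c)] The activation $\rho(z)=\sigma(24z-18)$ is admissible, and
some primitive recursive function $\N\to\N^2$ has no recurrent
$\rho$-computation.
\end{itemize}
\end{theorem}

The upper bound in (a) says that the output codes can be read at a
primitive recursive absolute precision. By (b) it cannot be dropped, and
by (c) the components cannot in general be computed together. Parts (b)
and (c) also show that the equivalence fails if Item~\ref{i:rho} is read
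as ``for some admissible $\rho$'' or as ``for every admissible $\rho$''.

\myparagraph{Proof architecture.}
Section~\ref{sec:walk} turns a primitive recursive function into a walk
by translations, which gives Items~\ref{i:relu} and~\ref{i:nf}.
Sections~\ref{sec:ode} and~\ref{sec:ramp} derive Items~\ref{i:ode}
and~\ref{i:rho} from the walk, and Section~\ref{sec:euler} discretizes
the ODE to get Item~\ref{i:step}. Section~\ref{sec:converse} leads from
every item back to Item~\ref{i:pr}. Theorem~\ref{thm:rho} is proved
separately, in Section~\ref{sec:general}.

\section{From primitive recursion to translations and ReLU computation}
\label{sec:walk}

We first show that Item~\ref{i:pr} implies Items~\ref{i:relu}
and~\ref{i:nf}. From here to the end of Section~\ref{sec:euler}, $f$ is a
fixed primitive recursive function.

\myparagraph{Counter machines.}
A counter machine has finitely many counters $c_i\in\N$ and instructions
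$0,\dots,k$. Instruction $\ell$ tests whether one counter $c_{i(\ell)}$
is zero. Depending only on $\ell$ and the answer, it changes each counter
by $-1$, $0$ or $1$ and selects the next instruction. No counter may
become negative. A halting instruction changes nothing and selects
itself.

Every primitive recursive function is computed by a LOOP program whose
running time has a primitive recursive bound~\cite{MR67}. Such programs
are built from $X:=0$, $X:=Y$, $X:=X+1$, and loops whose number of
repetitions is fixed on entry. Run one program for each component of $f$,
on its own copy of the input. Give each loop a private counter, and carry
out resets and copies one unit at a time. No value exceeds $\|x\|$ plus
the LOOP running time, so the slowdown is primitive recursive. We obtain
a counter machine and a primitive recursive $T$ with the following
property: started at instruction $0$ with counters $(x,0,\dots,0)$, the
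machine halts within $T(x)$ steps, with $f(x)$ in a tuple $I$ of
counters.

\begin{lemma}[Translation form]\label{lem:walk}
There are integer affine forms $q_1,\dots,q_r$ on some $\R^m$ and vectors
$a_1,\dots,a_r\in\Z^m$ such that, for every $x\in\N^d$, the walk
\[
y_0=(x,0,\dots,0),\qquad y_{n+1}=y_n+g(y_n),\qquad
g(y)=\sum_{j=1}^r\Theta(q_j(y))\,a_j
\]
is constant from $n=T(x)$ on, and $\pi_Iy_{T(x)}=f(x)$. Also
$y_n\in\N^m$ and $q_j(y_n)\le1$ for all $n$ and $j$.
\end{lemma}

\begin{proof}
Let $y=(c,p_1,\dots,p_k)$, where the flag $p_\ell$ is $1$ if the current
instruction is $\ell$ and $0$ otherwise. The flag of instruction $0$ is
the affine form $p_0=1-p_1-\dots-p_k$, so the initial configuration is
$y_0$. Instruction $\ell$ adds a fixed integer vector to $y$, say
$b_\ell^0$ if $c_{i(\ell)}=0$ and $b_\ell^+$ otherwise. The gate
$\Theta(p_\ell-c_{i(\ell)})$ is $1$ if $p_\ell=1$ and $c_{i(\ell)}=0$,
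and is $0$ otherwise. Hence one step of the machine adds
\begin{equation}\label{eq:g}
g(y)=\sum_{\ell=0}^k\Bigl(\Theta(p_\ell)\,b_\ell^+
+\Theta(p_\ell-c_{i(\ell)})\,(b_\ell^0-b_\ell^+)\Bigr),
\end{equation}
and every gate argument is at most $1$.
\end{proof}

This is Item~\ref{i:nf}, with $A_0$ the identity and the other $A_j$
constant. On integers that are at most $1$, the functions $\Theta$ and
$\Relu$ agree. So the walk is also an orbit of
\[
R(y)=\Relu(y)+\sum_j\Relu(q_j(y))\,a_j,
\]
which gives Item~\ref{i:relu} with one hidden layer.

\section{From translations to a polynomial ODE}
\label{sec:ode}

We next show that Item~\ref{i:pr} implies Item~\ref{i:ode}.

\myparagraph{The constants.}
Let $C=1+\sum_j\|a_j\|$. Choose $\delta\in(0,\frac14]$ such that a
displacement of norm at most $\delta$ changes each $q_j$ by at most
$\frac14$. Put $\eps(t)=\exp(-\Lambda t^2|\sin t|)$. For $k\ge1$ and
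$|t-k\pi|\le\pi/2$ we have $t^2|\sin t|\ge k^2|t-k\pi|/2$. When
$\Lambda=1$, this interval thus contributes at most $4/k^2$ to
$\int_0^\infty\eps$, so the integral is finite. By dominated convergence
it tends to $0$ as $\Lambda\to\infty$. Fix an integer $\Lambda\ge1$ with
\begin{equation}\label{eq:budget}
8C\int_0^\infty\eps(t)\,dt\le\delta .
\end{equation}
None of these constants depends on $x$.

\myparagraph{The system.}
Put $\alpha=\exp(-\Lambda t^2\sin t)$, $\beta=1/\alpha$, and
\[
G(t,v)=\sum_j\sigma_j\,a_j,\qquad
\sigma_j=\sigma\bigl(\Lambda t^2(4q_j(v)-2)\bigr).
\]
We start system~\eqref{eq:ode} at the initial configuration:
\[
u'=\alpha\,(v+G(t,v)-u),\qquad v'=\beta\,(u-v),\qquad u(0)=v(0)=y_0 .
\]
The right-hand side is Lipschitz in $(u,v)$, uniformly for bounded $t$,
so the solution exists for all $t\ge0$. We always have $\|G\|\le C$. If
$v$ is within $\delta$ of a point $y\in\Z^m$, then $4q_j(v)-2$ is at most
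$-1$ when $q_j(y)\le0$, and at least $1$ when $q_j(y)\ge1$. Since
$\sigma(-z)=1-\sigma(z)\le\exp(-z)$, it follows in this case that
\begin{equation}\label{eq:gate}
\|G(t,v)-g(y)\|\le C\exp(-\Lambda t^2).
\end{equation}

\begin{lemma}[The errors add up]\label{lem:track}
We have $\|u-v\|\le C$ for all $t\ge0$, and
$\|v-y_{T(x)}\|\le\frac14$ for all $t\ge(2T(x)+1)\pi$.
\end{lemma}

\begin{proof}
Suppose that $z'=\gamma(t)(h(t)-z)$ on $[t_0,t_1]$, with rate
$\gamma\ge0$, and that the target $h$ stays within $\eta$ of a point
$h_*$. Variation of constants gives
\begin{equation}\label{eq:chase}
\|z(t_1)-h_*\|\le\theta\,\|z(t_0)-h_*\|+(1-\theta)\,\eta,
\qquad\theta=\exp\Bigl(-\int_{t_0}^{t_1}\gamma\Bigr).
\end{equation}
The difference $w=u-v$ satisfies $w'=\alpha G-(\alpha+\beta)w$. It starts
at $0$ and has target $\alpha G/(\alpha+\beta)$, so $\|w\|\le C$.
Consequently $\|u'\|\le2C\alpha$ and $\|v'\|\le C\beta$.

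Call $[2n\pi,(2n+2)\pi]$ the $n$th period, and let $\eps_n\le1$ be the
integral of $\eps$ over it. On each half of this period, one of the rates
$\alpha,\beta$ is $\eps$ and the other is $1/\eps$. By Cauchy--Schwarz,
the integral of $1/\eps$ over either half is at least $\pi^2/\eps_n$. So
for the variable with rate $1/\eps$, inequality~\eqref{eq:chase} holds
across that half with $\theta\le\exp(-\pi^2/\eps_n)\le\eps_n$.

Let $U_n=u(2n\pi)$. We prove by induction that
\begin{equation}\label{eq:sum}
\|U_n-y_n\|\le8C\sum_{i<n}\eps_i .
\end{equation}
This holds for $n=0$. Assume it for $n$, and consider the $n$th period.

\emph{First half: $\alpha=\eps$.} The variable $u$ stays within
$2C\eps_n$ of $U_n$. It is the target of $v$, which starts within $C$ of
$U_n$. By~\eqref{eq:chase}, $v$ ends this half within $3C\eps_n$ of
$U_n$.

\emph{Second half: $\beta=\eps$.} Now $v$ stays within $4C\eps_n$ of
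$U_n$, hence within $\delta$ of $y_n$ by~\eqref{eq:sum}
and~\eqref{eq:budget}. Here $\exp(-\Lambda t^2)$ is at most every value
of $\eps$ on the first half, and so at most $\eps_n$. By~\eqref{eq:gate},
the target $v+G$ of $u$ stays within $5C\eps_n$ of $U_n+g(y_n)$. The
variable $u$ begins this half within $2C\eps_n+C\le3C$ of that point.
Thus~\eqref{eq:chase} gives
\[
\|U_{n+1}-U_n-g(y_n)\|\le8C\eps_n .
\]
As $y_{n+1}=y_n+g(y_n)$, this proves~\eqref{eq:sum} for $n+1$.

Finally let $n\ge T(x)$, so that $y_n=y_{n+1}=y_{T(x)}$. We have seen
that $v$ is within $\delta$ of this point during the second half of the
$n$th period. During the first half of the next period, its target $u$ is
within $\delta$ of the same point, so by~\eqref{eq:chase} $v$ remains
within $\delta\le\frac14$ of it.
\end{proof}

\begin{proposition}\label{prop:ode}
The function $f$ has a robust polynomial ODE representation with
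$\tau=7T+4$, in which $\|\pi_IY(t)-f(x)\|\le\frac14$ for all
$t\ge\tau(x)$.
\end{proposition}

\begin{proof}
Take as coordinates
$v,w,t,\sin t,\cos t,\alpha,\beta,\sigma_1,\dots,\sigma_r$. They satisfy
\begin{gather*}
v'=\beta w,\qquad w'=\alpha\sum_j\sigma_ja_j-(\alpha+\beta)w,\\
\alpha'=-\alpha\,(\Lambda t^2\sin t)',\quad
\beta'=\beta\,(\Lambda t^2\sin t)',\quad
\sigma_j'=\sigma_j(1-\sigma_j)\,\bigl(\Lambda t^2(4q_j(v)-2)\bigr)'.
\end{gather*}
Expand the derivatives on the right, substitute $v'=\beta w$, and add the
equations for $t$, $\sin t$ and $\cos t$. The result is an autonomous
polynomial system with integer coefficients. Initially
$v=(x,0,\dots,0)$, and each other coordinate is $0$, $1$ or $\frac12$,
independently of $x$. Subtract these constants to obtain a solution $Y$
of a rational polynomial ODE with $Y(0)=(x,0,\dots,0)$.

Lemma~\ref{lem:track} gives the claim on the output, since
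$7T+4\ge(2T+1)\pi$. From $\|w\|\le C$ and $\|v'\|\le C\beta$ we get
$\|Y(t)\|\le\|x\|+C(1+t)\,3^{\Lambda t^2}$. The value of this bound at
$t=\tau(x)+1$ serves as $B(x)$.
\end{proof}

\section{From translations to recurrent $\rho$-computation}
\label{sec:ramp}

We now show that Item~\ref{i:pr} implies Item~\ref{i:rho}. A
\emph{saturated circuit} is a finite acyclic circuit with inputs in
$[0,1]$, in which each gate applies $\sat$ to an affine function of the
inputs and of earlier gates.

\begin{lemma}\label{lem:sat}
If $\rho$ is a ramp, the map computed by a saturated circuit is a
$\rho$-block. In particular, ramps are admissible.
\end{lemma}

\begin{proof}
Write $\rho(z)=\sat(\kappa+\lambda(z-\kappa))$ with rationals
$0<\kappa<1<\lambda$. Then
$\rho^{[n]}(z)=\sat(\kappa+\lambda^n(z-\kappa))$. Let $A$ be affine. For
large $n$, the map $A_n=\kappa+\lambda^{-n}(A-\kappa)$ sends the unit
cube into the unit cube, and there $\sat\circ A=\rho^{[n]}\circ A_n$. A
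saturated circuit is a composition of maps $\sat\circ A$, because a value
$z\in[0,1]$ can be carried through a layer as $\sat(z)$. For
admissibility, (i) is clear, and (ii) holds with $Z(z)=\sat(4z-\frac52)$.
\end{proof}

\begin{proposition}
If $\rho$ is a ramp, then $f$ has a recurrent $\rho$-computation whose
output is exact at all times $n>T(x)$.
\end{proposition}

\begin{proof}
Store each counter as $z_i=2^{-c_i}$ and keep the flags as they are. The
gates of~\eqref{eq:g} become
\[
\Theta(p_\ell)=\sat(p_\ell),\qquad
\Theta(p_\ell-c_i)=\sat(p_\ell+2z_i-2).
\]
Thus $g(y)$ is an affine function of saturated gates, and so the flags
can be updated. If $\Delta\in\{-1,0,1\}$ is the entry of $g(y)$ for
counter $i$, the new code of that counter is
\[
2^{-\Delta}z_i=z_i+\sat(z_i-\Delta-1)-\tfrac12\sat(z_i+\Delta-1).
\]
All new values lie in $[0,1]$, so a final $\sat$ leaves them unchanged.
One step of the machine is therefore computed by a saturated circuit.

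The prescribed initial state has $z_i=0$ for $i>d$, whereas an empty
counter has code $1$. Add a coordinate $b$ that starts at $0$ and is set
to $1$ by every step, and begin the circuit with
$z_i\mapsto\sat(z_i+1-b)$ for $i>d$. The state at each time $n\ge1$ then
codes $y_n$ exactly. Lemma~\ref{lem:sat} turns the circuit into a
$\rho$-block.
\end{proof}

\section{From the polynomial ODE to step-size control}
\label{sec:euler}

Item~\ref{i:step} follows from the usual estimate for Euler's scheme,
which we also need for the converse.

\begin{lemma}[Euler's scheme]\label{lem:euler}
Let $F,\tau,B,Y$ be as in Definition~\ref{def:ode}. There is a primitive
recursive $D:\N^d\to\N$ with the following property. If $h>0$ and
$hD(x)\le1$, then the sequence $Y^0=Y(0)$, $Y^{n+1}=Y^n+hF(Y^n)$
satisfies
\[
\|Y^{\lfloor t/h\rfloor}-Y(t)\|\le hD(x)
\qquad\text{for }0\le t\le\tau(x)+1 .
\]
\end{lemma}

\begin{proof}
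Let the integer $K\ge1$ bound both $\|F\|$ and the Lipschitz constant of
$F$ on the ball of radius $B(x)+1$. A fixed polynomial in $B(x)$ will do.
Put $D=K\,3^{K(\tau+1)}$ and $E_n=\|Y^n-Y(nh)\|$. As long as $E_n\le1$
and $(n+1)h\le\tau+1$, we have $E_{n+1}\le(1+hK)E_n+h^2K^2$. By
induction,
\[
E_n+hK\le hK(1+hK)^n\le hD\le1\qquad\text{whenever }nh\le\tau+1 .
\]
It remains to note that $Y$ moves by at most $hK$ in time $h$.
\end{proof}

Apply this to the field of Proposition~\ref{prop:ode}. Let
$P(Y,h)=(Y+hF(Y),h)$, with the coordinate $h$ moved to position $d+1$.
Take $S=D+3$ and $N(x,s)=2^s\tau(x)$. For $s\ge S(x)$, the output error
is at most $\frac14+2^{-s}D(x)\le\frac38$. This proves
Item~\ref{i:step}.

\section{Converse implications and end of the proof}
\label{sec:converse}

\subsection{From the discrete models back to primitive recursion}

In Items~\ref{i:relu}, \ref{i:rho} and~\ref{i:step} the orbit is
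rational, and in Item~\ref{i:nf} it is integral. In each case one step is
a primitive recursive operation on such states. Hence the state at the
observation time is a primitive recursive function of $x$, where we take
$s=S(x)$ in Item~\ref{i:step}. We recover $f(x)$ by projection in
Items~\ref{i:relu} and~\ref{i:nf}, and by projection and rounding in
Item~\ref{i:step}.

In Item~\ref{i:rho}, the $j$th output $z$ satisfies
$|2^{f_j(x)}z-1|<\frac13$. This inequality implies
\begin{equation}\label{eq:decode}
f_j(x)=\min\{n\in\N: 2^nz>\tfrac23\},
\end{equation}
and the search is bounded by the denominator of $z$.

\subsection{From polynomial ODEs back to primitive recursion}

Consider an arbitrary representation as in Definition~\ref{def:ode}.
Lemma~\ref{lem:euler} approximates $Y$ primitive recursively. But the
output may be very close to a half-integer, and we must know in advance
how much precision is needed to round it.

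\begin{lemma}[A primitive recursive margin]\label{lem:margin}
For each coordinate $Y_i$ there is a primitive recursive
$\mu:\N^d\to\Q_{>0}$ such that, for all $x$ and all
$\kappa\in\frac12+\Z$, we have $|Y_i-\kappa|\ge\mu(x)$ somewhere in the
window.
\end{lemma}

\begin{proof}
For $j\ge1$, the $j$th derivative of $Y_i$ is $Q_j(Y)$ for a rational
polynomial $Q_j$ that depends only on $F$ and $i$. By Hilbert's basis
theorem, there are $k\ge1$ and rational polynomials $H_j$ with
$Q_{k+1}=\sum_{j=1}^kH_jQ_j$. Let $A=A(x)\ge1$ be a primitive recursive
integer bound for $\sum_j|H_j|$ on the ball of radius $B(x)$. Put
$\varphi=Y_i-\kappa$ and $J=(\varphi,\varphi',\dots,\varphi^{(k)})$. Then
$\|J'\|\le A\|J\|$ on $[0,\tau+1]$. Since $Y_i(0)$ is an integer,
$\|J(0)\|\ge\frac12$. Gr\"onwall's inequality, applied backwards from
$\tau$, gives $a:=\|J(\tau)\|\ge3^{-A\tau}/2$.

Choose $j\le k$ with $|\varphi^{(j)}(\tau)|=a$, and let $h=1/(6Ak)$. On
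$[\tau,\tau+kh]$, Gr\"onwall's inequality gives $\|J\|\le3a$, and hence
$|\varphi^{(j)}|\ge a-3Aa\,kh=a/2$. The $j$th forward difference of
$\varphi$ at $\tau$ with step $h$ equals $h^j\varphi^{(j)}(\xi)$ for some
$\xi$ in this interval. Its absolute value is also at most
$2^j\max|\varphi|$, with the maximum taken over the window. Therefore
\[
\max|\varphi|\ge(h/2)^k\,a/2\ge\tfrac14(12Ak)^{-k}\,3^{-A\tau}=:\mu(x).
\qedhere
\]
\end{proof}

Let $Y_i$ be the output coordinate for $n=f_j(x)$, and let $m_-$ and
$m_+$ be its minimum and maximum over the window. Both lie in
$(n-\frac12,n+\frac12)$. Lemma~\ref{lem:margin}, with
$\kappa=n\pm\frac12$, gives $m_-\le n+\frac12-\mu$ and
$m_+\ge n-\frac12+\mu$. Hence
\[
\Bigl|\frac{m_-+m_+}2-n\Bigr|<\frac12-\frac\mu2 .
\]
Run Euler's scheme in exact arithmetic with step $h=\mu/(2D)$. By
Lemma~\ref{lem:euler}, this yields $m_-$ and $m_+$ within $\mu/2$,
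primitive recursively in $x$. Rounding the mean of the two approximations
gives $n$. Thus Item~\ref{i:ode} implies Item~\ref{i:pr}.

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sections~\ref{sec:walk}--\ref{sec:euler} derive every item from
Item~\ref{i:pr}, and the present section gives the converses. The systems
that we built depend only on the counter machine. The networks, the
normal form and the ODE keep their output at all later times, and
Section~\ref{sec:euler} applies to any larger $\tau$. This proves the
last sentence of the theorem.
\end{proof}

\section{From ramps to arbitrary admissible activations}
\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:rho}(a)]
We may assume $e=1$. Let $f$ be primitive recursive. The affine map
$(v,w)\mapsto(1-w,(1+w)/2)$ preserves the unit square. Extended by the
identity on the input coordinates, it is a $\rho$-block with $L=0$. From
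$v=w=0$ it reaches $v=2^{-n}$ at time $n+1$, so we may take $T=f+1$.

Conversely, let $R$ compute $f$, and let $b\ge f$ be primitive recursive.
Layer by layer, $R$ inherits from $\rho$ a primitive recursive evaluator
and a primitive recursive modulus $\omega$: points of the cube within
$2^{-\omega(s)}$ of each other have images within $2^{-s}$. To find a
state within $2^{-s}$, it suffices to know the previous state within
$2^{-\omega(s+1)}$, evaluate $R$ within $2^{-s-1}$, and apply $\sat$ to
stay in the cube. The required precisions come from $T(x)$ iterations of
$s\mapsto\omega(s+1)$, so they are primitive recursive. Compute in this
way a rational $z$ within $2^{-b(x)-4}$ of the output. Then
$|2^{f(x)}z-1|\le\frac14+\frac1{16}<\frac13$, and~\eqref{eq:decode} gives
$f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}(b)]
Fix a Turing machine for the one-variable Ackermann function. Let $f(n)$
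be $n+4$ plus its total running time on the inputs $0,\dots,n$. Then $f$
is not primitive recursive, since otherwise the Ackermann function would
be. However, $\min(f(n),s)$ is primitive recursive in $(n,s)$, by bounded
simulation. Define $\rho$ by linear interpolation between the values
\[
\rho(0)=0,\qquad\rho(2^{-n-1})=2^{-f(n)}\ \ (n\in\N),\qquad
\rho(\tfrac58)=\tfrac1{16},\qquad\rho(\tfrac78)=\rho(1)=1 .
\]
Since $f$ is increasing and $f(n)\ge n+4$, the function $\rho$ is
nondecreasing and $4$-Lipschitz. Replacing $f(n)$ by $\min(f(n),s)$
evaluates it within $2^{-s}$. Condition (ii) holds with $Z=\rho$ and
$\eta=\frac1{16}$, so $\rho$ is admissible. The block $R(z)=\rho(z/2)$
sends $2^{-x}$ to $2^{-f(x)}$, and thus computes $f$ with $T=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}(c)]
This $\rho$ is Lipschitz and can be evaluated from the exponential
series. Since $\sigma(-3)<\frac1{16}$, it is admissible with $Z=\rho$.
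Its values lie in $[\gamma,1-\gamma]$ for some $\gamma>0$. Let $f_1(x)$
and $f_2(x)$ be the exponents of $2$ and $3$ in $x+1$, and suppose that a
block $R$ computes $f=(f_1,f_2)$. An output that codes $j$ lies in
$W_j=[\frac34 2^{-j},\frac54 2^{-j}]$. These intervals are pairwise
disjoint.

Suppose first that $L\ge1$. Each coordinate of $A_L$ is an affine
function that is nonnegative on the unit cube. It either vanishes
identically or has a positive minimum on the smaller cube with sides
$[\gamma,1-\gamma]$. So at times $n\ge1$, the first output can code only
finitely many integers. At time $0$ it is $0$ or $2^{-x}$, which is wrong
for $x\ge2$ because then $f_1(x)<x$. As $f_1$ is unbounded, this is a
contradiction.

Hence $R$ is an affine self-map of the cube. Write the image of each
vertex as a convex combination of vertices. This defines a finite Markov
chain whose mean position after $n$ steps from the vertex $0$ is
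$R^{[n]}(0)$. The distribution of a finite Markov chain converges along
each residue class of $n$ modulo some integer. Therefore the closure
$\Omega$ of $\{\pi_IR^{[n]}(0):n\in\N\}$ has finitely many accumulation
points.

On the other hand, since $R$ preserves the cube, the absolute values in
each row of its matrix sum to at most $1$. So $R$ is $1$-Lipschitz, and
the orbit for input $x$ stays within $2^{-x}$ of the orbit of $0$. Each
pair $(j,k)$ equals $f(x)$ for arbitrarily large $x$. Hence the compact
set $\Omega$ meets every box $W_j\times W_k$. It then has an accumulation
point in each of the disjoint compact strips $W_j\times[0,1]$, a
contradiction.
\end{proof}

\begin{remark}
The forward direction of (a) puts the answer into the observation time,
as in Remark~\ref{rem:clock}. For general $\rho$, one cannot ask that the
output persist. Indeed, with $\rho$ and $f_1$ as in (c), any block that
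computes $f_1$ is affine, so its orbits for $x$ and $x+1$ stay within
$2^{-x}$ of each other. Exactly one of $f_1(x)$ and $f_1(x+1)$ is zero,
so for $x>3$ the two outputs are never correct at the same time.
\end{remark}

\section{Conclusion}

The dynamical characterizations of primitive recursion all follow from
writing a counter machine as a walk by translations. The networks
reproduce the walk exactly. The ODE follows it at one step per period,
with a total error that is small independently of the input and of the
length of the run. For networks on the cube, admissibility is not enough
to give the original equivalence. It remains open to describe the
activations, besides ramps, for which it holds.

\end{document}
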